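# The Value of $r$ Moments in Outlier-Robust Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier-robust distributionally robust optimization (DRO) relies on prior knowledge, usually constraints on the expectations of a few functions. We study what the best $r$ functions on $\mathbb R^d$ can achieve when the loss depends on the data through one linear form. The functions need only be integrable.

For ambiguity sets that fix $r$ moments of the standard Gaussian, polynomials are exactly optimal as $d\to\infty$. For fixed $m\ge1$, no $o((d/\log^2d)^{2m+2})$ functions give an asymptotically better risk bound, uniformly over directions, than the monomials of degree at most $2m$. We also find the best Chebyshev-type inequality up to logarithmic factors, for every polynomial $r$ and for thresholds up to order $\sqrt d/\log d$.

We then bound the excess risk of moment-constrained DRO with Lipschitz losses under $\varepsilon$-contamination, at the population level. For bounded second moments, the optimal rate is $\Theta(\min\{1,\sqrt{\varepsilon\kappa}\})$, where $\kappa=\min\{d,\max\{1,d^2/r\}\}$. Under a Poincaré inequality, with $\varepsilon$ fixed, $d$ large and $r=d^a$ for a fixed $a\in[2m,2m+2)$, it is $\Theta_m(\varepsilon^{1-1/(2m)})$.

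## 1 Introduction

Suppose that we must choose a decision $\theta$ with small risk $\mathbb E_{\mathbb P^*}[l(\theta,\xi)]$, where $\xi\in\mathbb R^d$, and that we see only a distribution $\hat{\mathbb P}$ containing an $\varepsilon$ fraction of outliers. DRO minimizes the worst risk over a neighborhood of $\hat{\mathbb P}$. Wang, Shen, Zavlanos and Johansson [1] build this neighborhood from unbalanced optimal transport (UOT), so that it reaches $\mathbb P^*$ however remote the outliers are. They observe that it also contains contaminated distributions, which must be excluded by prior knowledge. They encode that knowledge in one function $h$, designed by hand.

Nietert, Goldfeld and Shafiee [2] use moment constraints. One scalar constraint gives excess risk $O(\sqrt{\varepsilon d})$. A bound on the whole covariance matrix removes the factor $\sqrt d$ for losses with low-dimensional structure. In mean estimation, moments of degree $2m$ improve the error to $O(\varepsilon^{1-1/(2m)})$ [3, 4]. Each of these results analyzes a particular prior. They leave open whether a few well-chosen nonlinear functions could replace the $d^2$ or $d^{2m}$ monomials. The same question arises for moment ambiguity sets without outliers [5, 6].

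This paper proves lower bounds that hold for all prior functions, and matches them with polynomials.

- Theorem 1 shows that, for a Gaussian reference in high dimension, nearly $d^{2m+2}$ arbitrary functions give no better uniform risk bound than the monomials of degree at most $2m$.
- Theorem 2 gives the best tail bound obtainable from $r$ moments of the Gaussian. As $r$ grows, it alternates between plateaus and power-law decay.
- Theorem 3 determines the best excess risk under a second-moment bound, up to absolute constants, for all $r$, $d$ and $\varepsilon\le1/2$.
- Theorem 4 does so under a Poincaré inequality, up to a factor $O_m(\log d)$, when $d^{2m}\le r\le d^{2m+2}$ and $\varepsilon\ge d^{-m}$.

The closest earlier lower bounds are those of Diakonikolas, Kane and Stewart [7], from whom we take the idea of hiding outliers along a random direction. Their statistical queries are bounded and are answered only approximately. An ambiguity set can impose exact constraints on unbounded functions, so here the moments must match exactly. Feldman, Guzmán and Vempala [8] transfer query lower bounds to convex relaxations with bounded range or gradients. Lee, Raghavendra and Steurer [9] prove that low-degree certificates are optimal among semidefinite relaxations of constraint satisfaction problems. Our result is similar in spirit, but restricts only a linear dimension. Also related are bias lower bounds for convex M-estimators [10] and dimension lower bounds for convex surrogates [11].

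The proofs use two arguments. For $r\ge d^2$, averaging dual certificates over directions turns them into a univariate polynomial, up to a small error. This combines a spectral rank bound, in the tradition of Forster [12], with the argument behind the level-$k$ inequalities [13]. For $r\le d^2$, we use Gromov's waist theorem [14].

Section 2 sets up the problems, Section 3 states the results, and Section 4 constructs the priors. Section 5 concludes. All proofs are in the Appendix.

## 2 Problem definition and preliminaries

Let $\gamma=\mathcal N(0,I_d)$. The letter $u$ denotes a unit vector. Positive constants $c,C$ are absolute, and $c_m,C_m$ depend only on $m$. They may change from line to line. A *prior of size $r$* is a Borel map $h:\mathbb R^d\to\mathbb R^r$, with $r\ge1$. Writing $\mathbb E_{\mathbb P}h$ presupposes that $h$ is $\mathbb P$-integrable. We put
$$\kappa=\min\{d,\max\{1,d^2/r\}\},\qquad \Lambda=d^{m+1}/\sqrt r .$$

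**The moment problem.** For $\varphi:\mathbb R\to[0,\infty)$, define
$$W_r(\varphi)=\inf_h\ \sup_u\ \sup\{\mathbb E_{\mathbb Q}\,\varphi(u^\top\xi):\ \mathbb E_{\mathbb Q}h=\mathbb E_\gamma h\}.\tag{1}$$
This is the best risk bound that $r$ exact moments can certify for all decisions $u$ at once. The prior may depend on $\varphi$. We write $T(r,t)$ for (1) with $\varphi(s)=\mathbf 1\{|s|>t\}$.

**The DRO problem.** Let $\Theta$ be the unit ball and $l(\theta,\xi)=\varphi(\theta^\top\xi)$, with $\varphi\ge0$ and 1-Lipschitz. The hinge and logistic losses have this form. The clean distribution $\mathbb P^*$ belongs to a known class $\mathcal G$. We observe the distribution
$$\hat{\mathbb P}=(1-\varepsilon)\mathbb P^*+\varepsilon\mathbb B,\qquad 0<\varepsilon\le 1/2,$$
where $\mathbb B$ is arbitrary. There is no sampling error.

A *scheme* consists of a prior $h$, a set $\mathcal K\subset\mathbb R^r$, and a penalty $D(\mathbb P,\hat{\mathbb P})\in[0,\infty]$ with $D(\hat{\mathbb P},\hat{\mathbb P})=0$. It returns a minimizer $\hat\theta$ over $\Theta$ of
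$$J(\theta)=\sup\{\mathbb E_{\mathbb P}\,l(\theta,\xi)-D(\mathbb P,\hat{\mathbb P}):\ \mathbb E_{\mathbb P}h\in\mathcal K,\ D(\mathbb P,\hat{\mathbb P})<\infty\}.\tag{2}$$
Minimizers exist because $J$ is lower semicontinuous. The scheme is *valid* if $\mathbb E_{\mathbb P}h\in\mathcal K$ for every $\mathbb P\in\mathcal G$. The set $\mathcal K$ need not be convex.

For example, $D$ may be a multiple of the divergence of [1],
$$\mathrm{UW}(\mathbb P\|\hat{\mathbb P})=\inf_{\bar{\mathbb P}}\{\mathsf W_1(\mathbb P,\bar{\mathbb P})+\beta D_{KL}(\bar{\mathbb P}\|\hat{\mathbb P})\},$$
where $\mathsf W_1$ is the Wasserstein distance. It may also be zero on any ball around $\hat{\mathbb P}$ and infinite outside it.

The best excess risk with $r$ prior functions is
$$\mathcal E(\mathcal G,r,\varepsilon)=\sup_\varphi\ \inf_{\text{valid schemes}}\ \sup_{\mathbb P^*,\mathbb B,\hat\theta}\Big\{\mathbb E_{\mathbb P^*}l(\hat\theta,\xi)-\min_{\theta\in\Theta}\mathbb E_{\mathbb P^*}l(\theta,\xi)\Big\}.$$
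We study a heavy-tailed class and a light-tailed class:
$$\mathcal G_2=\{\mathbb P:\mathbb E\xi\xi^\top\preceq I\},$$
$$\mathcal G_{\rm PI}=\{\mathbb P:\mathbb E\xi\xi^\top\preceq3I,\ \operatorname{Var}g\le3\,\mathbb E\|\nabla g\|^2\text{ for all smooth }g\}.$$
The second class contains, for instance, all centered Gaussians with covariance at most $3I$.

## 3 The value of $r$ moments

### 3.1 The moment problem

Given $h$, let $V=\operatorname{span}\{1,h_1,\dots,h_r\}$. Choose a Borel set $\Xi$ of full Gaussian measure on which every $\gamma$-null element of $V$ vanishes. This is possible because $V$ has finite dimension. We regard $V$ as a space of functions on $\Xi$, so that $\|f\|_1=\mathbb E_\gamma|f|$ is a norm. The following is a form of classical moment duality [15].

**Lemma 1.** *Let $\varphi\ge0$ be lower semicontinuous. Suppose that $\mathbb E_{\mathbb Q}\varphi(u^\top\xi)\le v<\infty$ for every $u$ and every $\mathbb Q$ with $\mathbb E_{\mathbb Q}h=\mathbb E_\gamma h$. Then there is a Borel map $u\mapsto f_u\in V$ with $f_u(x)\ge\varphi(u^\top x)$ on $\Xi$ and $\|f_u\|_1\le v$.*

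The proof is in Appendix 6.1. Our first theorem identifies the limit of (1) exactly.

**Theorem 1.** *Fix $m\ge1$ and a lower semicontinuous $\varphi\ge0$ such that $\varphi(s)/(1+s^{2m})$ is bounded. Let $d\to\infty$, with*
$$r\ge\binom{d+2m}{2m}\qquad\text{and}\qquad r=o\big((d/\log^2d)^{2m+2}\big).$$
*Then, for $Z\sim\mathcal N(0,1)$,*
$$W_r(\varphi)\to\inf\{\mathbb E\,p(Z):\ p\text{ a polynomial of degree at most }2m,\ p\ge\varphi\}.$$

The proof is in Appendix 6.4. The limit is the one-dimensional Chebyshev–Markov bound from $2m$ moments. Thus a prior that is larger by a factor of almost $d^2$ gains nothing in the limit.

The next theorem covers the transitions between degrees and lets the threshold grow with $d$.

**Theorem 2.** *(i) If $r\le d^2$ and $1\le t\le c\sqrt d$, then*
$$c\min\{1,\kappa/t^2\}\le T(r,t)\le C\min\{1,\kappa/t^2\}.$$
*(ii) Let $m\ge1$, $d\ge d_0(m)$, $d^{2m}\le r\le d^{2m+2}$ and $1\le t\le c_m\sqrt d/\log d$. Then*
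$$c_m\min\Big\{\frac1{t^{2m}},\frac{\Lambda}{(t\log d)^{2m+2}}\Big\}\le T(r,t)\le C_m\min\Big\{\frac1{t^{2m}},\frac{\Lambda}{t^{2m+2}}\Big\}.$$

The proof is in Appendix 6.6. Up to constants and logarithmic factors, the theorem gives the following values, where $m\ge1$.

| Number of moments | $T(r,t)$ |
|---|---|
| $r\le d^2/t^2$ | $1$ |
| $d^2/t^2\le r\le d^2$ | $d^2/(rt^2)$ |
| $d^{2m}\le r\le d^{2m+2}/t^4$ | $t^{-2m}$ |
| $d^{2m+2}/t^4\le r\le d^{2m+2}$ | $d^{m+1}/(\sqrt r\,t^{2m+2})$ |

The first transition decays as $1/r$, while every later one decays as $1/\sqrt r$.

### 3.2 The outlier-robust DRO problem

In the next two theorems, the lower bound holds for a hinge loss. The upper bound is attained by one scheme for all $\varphi$.

**Theorem 3.** *For all $d,r\ge1$ and $0<\varepsilon\le1/2$,*
$$c\min\{1,\sqrt{\varepsilon\kappa}\}\le\mathcal E(\mathcal G_2,r,\varepsilon)\le C\min\{1,\sqrt{\varepsilon\kappa}\}.$$
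*The upper bound is attained by a quadratic prior together with the ball $\mathrm{UW}(\mathbb P\|\hat{\mathbb P})\le2\varepsilon$, with $\beta=1$.*

**Theorem 4.** *Let $m\ge1$, $d\ge d_0(m)$, $d^{2m}\le r\le d^{2m+2}$ and $d^{-m}\le\varepsilon\le1/2$. Then*
$$\min\Big\{c\,\varepsilon^{-\frac1{2m}},\ \frac{c_m(\Lambda/\varepsilon)^{\frac1{2m+2}}}{\log d}\Big\}\le\frac{\mathcal E(\mathcal G_{\rm PI},r,\varepsilon)}{\varepsilon}\le\min\Big\{Cm\,\varepsilon^{-\frac1{2m}},\ C_m(\Lambda/\varepsilon)^{\frac1{2m+2}}\Big\}.$$

The proofs are in Appendices 6.7 and 6.8. When $\varepsilon$ is fixed and $\Lambda$ grows as a power of $d$, the first term of each minimum is eventually the smaller. This gives the following.

**Corollary 1.** *Fix $0<\varepsilon\le1/2$ and a real $a\ge2$, and let $m=\lfloor a/2\rfloor$. For all sufficiently large $d$,*
$$c\,\varepsilon^{1-\frac1{2m}}\le\mathcal E(\mathcal G_{\rm PI},\lceil d^a\rceil,\varepsilon)\le Cm\,\varepsilon^{1-\frac1{2m}}.$$

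In particular, for small $\varepsilon$ and large $d$, excess risk $O(\varepsilon\log(1/\varepsilon))$ is attained with $a=O(\log(1/\varepsilon))$. It requires $a=\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. No fixed power of $d$ suffices for all $\varepsilon$.

**Comparison with UOT-DRO [1].** A single prior function, imposed as a constraint, has $\kappa=d$. By Theorem 3, neither a better function, nor $d$ functions, nor a different transport penalty improves the rate $\min\{1,\sqrt{\varepsilon d}\}$ on $\mathcal G_2$. With the right prior, the divergence of [1] attains the optimal rate on $\mathcal G_2$ for every $r$. The algorithm of [1] subtracts $\mathbb E_{\mathbb P}h$ with a fixed weight. That relaxation is not of the form (2), and our lower bounds make no claim about it.

**Comparison with outlier-robust WDRO [2].** The rates $\sqrt{\varepsilon d}$ and $\sqrt\varepsilon$ of [2] are the two endpoints of Theorem 3. Their $\sqrt{\varepsilon d}$ lower bound is information-theoretic and concerns general Lipschitz loss families. For our losses $\sqrt\varepsilon$ is achievable, so the extra factor $\sqrt\kappa$ is due entirely to the size of the prior.

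## 4 Prior design

Split the coordinates into $k=\lceil d/b\rceil$ blocks of size at most $b$. Call $\xi_i\xi_j$ a *block monomial* if $i$ and $j$ lie in the same block. There are at most $db$ of them. We use three priors, each of size at most $r$.

- **Prior A.** If $r<d$, take $\|\xi\|^2$. Otherwise take all block monomials, with $b=\min\{d,\lfloor r/d\rfloor\}$.
- **Prior B**, for $r\ge d^{2m}$. Take all monomials of degree $2m$.
- **Prior C**, for $1\le\Lambda\le d/2$. Let $b=\lfloor d/(2\Lambda)\rfloor$. Take all products of a monomial of degree $2m-2$ with at most two block monomials. There are at most $3d^{2m}b^2\le r$ of them.

**Lemma 2.** *Suppose that $\mathbb E_{\mathbb P}h=\mathbb E_{\mathbb P_0}h$. The following hold for every $u$.*

1. *For Prior A and $\mathbb P_0\in\mathcal G_2$, we have $\mathbb E_{\mathbb P}(u^\top\xi)^2\le4\kappa$.*
2. *For Prior B and $\mathbb P_0\in\mathcal G_{\rm PI}$, we have $\mathbb E_{\mathbb P}(u^\top\xi)^{2m}\le(Cm)^{2m}$.*
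3. *For Prior C and $\mathbb P_0\in\mathcal G_{\rm PI}$, we have $\mathbb P(|u^\top\xi|>t)\le C_m\Lambda t^{-2m-2}$ whenever $t\ge\sqrt{48\Lambda}$.*

The proof is in Appendix 6.2. Priors A and C both bound $(u^\top\xi)^2$ by a block-diagonal quadratic form of rank at most $k$. Prior A controls the mean of that form, which has order $k$. Prior C controls its fluctuations, which have order $\sqrt k$.

## 5 Conclusion

For losses that depend on one linear form, we have determined how the guarantees of moment-constrained DRO depend on the number of prior functions. In every regime treated, polynomial priors are optimal, either exactly in the limit or up to constant or logarithmic factors.

Two gaps remain. The bounds differ by logarithmic factors on the transitions above $r=d^2$, and the excess risk on $\mathcal G_{\rm PI}$ is not determined for $r<d^2$. We have not studied sampling error or the cost of solving (2).

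## 6 Appendix

### 6.1 Proof of Lemma 1

We use a standard fact. Let $S$ be a concave function on a convex set, with values in $(-\infty,\infty]$, that is finite at an interior point. Then $S$ has an affine majorant that agrees with it at that point.

Let $(1,\psi)$ be a basis of $V$, and let $\mathcal Y$ be the convex set of vectors $\mathbb E_{\mathbb Q}\psi$ for distributions $\mathbb Q$ on $\Xi$. The point $\mathbb E_\gamma\psi$ is interior to $\mathcal Y$. Otherwise a supporting hyperplane would give a nonzero $f\in V$ with $f\ge0$ and $\mathbb E_\gamma f=0$.

Apply the fact to $S(y)=\sup\{\mathbb E_{\mathbb Q}\varphi(u^\top\xi):\mathbb E_{\mathbb Q}\psi=y\}$. Evaluating the majorant at $y=\psi(x)$ gives $f\in V$ with $f(x)\ge\varphi(u^\top x)$ and $\|f\|_1=\mathbb E_\gamma f\le v$.

The set of such pairs $(u,f)$ is compact, because $\varphi$ is lower semicontinuous. It therefore admits a Borel selection. ∎

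### 6.2 Proof of Lemma 2

Let $\Pi$ be the orthogonal projection onto the span of the restrictions of $u$ to the blocks. It is block-diagonal, has rank at most $k$, and fixes $u$. So $\rho=\|\Pi\xi\|$ satisfies $\rho\ge|u^\top\xi|$, and $\rho^2$ is a combination of block monomials.

*Part 1.* If $r<d$, then $\mathbb E_{\mathbb P}\|\xi\|^2\le d=\kappa$. Otherwise $\mathbb E_{\mathbb P}\rho^2=\mathbb E_{\mathbb P_0}\rho^2\le k\le4\kappa$.

*Part 2.* A Poincaré inequality implies exponential concentration [16]. Hence every 1-Lipschitz $g$ satisfies $\|g-\mathbb Eg\|_{L^q(\mathbb P_0)}\le Cq$ for $q\ge1$. Apply this to $u^\top\xi$, whose mean is at most $\sqrt3$ in absolute value.

*Part 3.* Here $k\le8\Lambda$. Put $\bar\rho=\mathbb E_{\mathbb P_0}\rho$, so that $\bar\rho^2\le3k\le t^2/2$. Then
$$\mathbf 1\{|u^\top\xi|>t\}\le4t^{-2m-2}(u^\top\xi)^{2m-2}(\rho^2-\bar\rho^2)^2 .$$
The right side lies in the span of the prior, so its mean can be computed under $\mathbb P_0$. In $L^{2m+2}(\mathbb P_0)$, the functions $u^\top\xi$ and $\rho-\bar\rho$ have norm at most $C_m$, and $\rho+\bar\rho$ has norm at most $C_m\sqrt k$. Hölder's inequality bounds the mean by $C_mkt^{-2m-2}$. ∎

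### 6.3 Averaging over directions

Let $\sigma$ be the law of $\sqrt d\,u_1$ for $u$ uniform on the sphere. Its density converges to the standard normal density, uniformly on compact sets.

**Lemma 3.** *Let $m\ge1$, $d\ge d_0(m)$ and $\eta=1/\log d$. Suppose that $\dim V=n\le2d^{2m+2}$, and let $u\mapsto f_u\in V$ be Borel with $\|f_u\|_1\le v$. There are a set $\Omega\subset\Xi$, on which $|\,\|x\|/\sqrt d-1|\le\eta$, and a polynomial $p$ of degree at most $2m+1$ with the following properties.*

*For $|s|<\sqrt d$, define $F(s)=\mathbb Ef_u(x)$, where $x\sim\gamma(\cdot\mid\Omega)$ and $u$ is uniform subject to $u^\top x=s\|x\|/\sqrt d$. Put $\delta(t)=\sqrt n\,(t\log d/\sqrt d)^{2m+2}$. Then, for $1\le t\le c_m\sqrt d/\log d$,*
$$\int|F|\,d\sigma\le\frac v{1-\eta},\qquad\sup_{|s|\le2t}|F(s)-p(s)|\le C_mv\,\delta(t),\tag{3}$$
$$F(t)+2^{-2m-1}F(-2t)\le v\,(Ct)^{2m}+C_mv\,\delta(t).\tag{4}$$

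*Proof.* We use two facts about spherical harmonics of degree $l$.

First, averaging over $\{\omega:\omega^\top u=\tau\}$ acts on them as multiplication by the polynomial
$$P_l(\tau)=\mathbb E\big(\tau+i\sqrt{1-\tau^2}\,\zeta\big)^l,$$
where $\zeta$ is one coordinate of a uniform point of $S^{d-2}$ [17]. Since $\|\zeta\|_{L^l}\le\sqrt{2l/d}$,
$$|P_l(\tau)|\le\pi_l(\tau):=\mathbb E\big(\tau^2+(1-\tau^2)\zeta^2\big)^{l/2}\le\big(|\tau|+\sqrt{2l/d}\big)^l.\tag{5}$$
Moreover, $\pi_l$ is nonincreasing in $l$.

Second, each such harmonic satisfies $\|Y\|_q\le(q-1)^{l/2}\|Y\|_2$ for $q\ge2$, under the uniform probability measure [18].

*Step 1: truncation.* Take an Auerbach basis $e_1,\dots,e_n$ of $V$. Thus $\|e_j\|_1=1$ and $f_u=\sum_j\alpha_j(u)e_j$ with $|\alpha_j(u)|\le v$. Put $M=2n/\eta$ and
$$\Omega=\Big\{x\in\Xi:\ \sum_j|e_j(x)|\le M,\ \big|\|x\|/\sqrt d-1\big|\le\eta\Big\}.$$
The Markov and Chebyshev inequalities give $\gamma(\Omega)\ge1-\eta$ for large $d$. If $s\sim\sigma$, then the vector $u$ in the definition of $F$ is uniform and independent of $x$. This proves the first part of (3).

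*Step 2: expansion.* Let $g_u=f_u\mathbf 1_\Omega$, so that $|g_u|\le vM$. Write $x\sim\gamma$ as $R\omega$ with $\omega$ on the sphere, and let $\Pi_l$ project onto the harmonics of degree $l$. For fixed $R$, expand each $\alpha_j$ and each $(e_j\mathbf 1_\Omega)(R\,\cdot)$ in harmonics. This gives
$$\gamma(\Omega)F(s)=\sum_{l\ge0}a_lP_l(s/\sqrt d),\qquad a_l=\mathbb E_R\mathbb E_u\big[(\Pi_lg_u(R\,\cdot))(u)\big].$$
Cauchy–Schwarz, applied for each $j$, gives $\sum_l|a_l|\le nvM$.

*Step 3: a rank bound.* Fix $R$ and $l$. The functions $\Pi_l(e_j\mathbf 1_\Omega)(R\,\cdot)$ span a space of dimension at most $n$. Let $(Y_i)$ be an orthonormal basis of it, and put $K(u,\omega)=\sum_iY_i(u)Y_i(\omega)$. For independent uniform $u,\omega$,
$$\mathbb E_u\big[(\Pi_lg_u(R\,\cdot))(u)\big]=\mathbb E_{u,\omega}\big[g_u(R\omega)K(u,\omega)\big].$$
The kernel has $\|K\|_2\le\sqrt n$ and is a harmonic of degree $l$ in each variable. Applying the second fact in each variable, with Minkowski's integral inequality in between, gives $\|K\|_q\le(q-1)^l\sqrt n$.

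Take $q=\log M\le C_m\log d$, with conjugate exponent $q'$. Then $(\mathbb E_{u,x}|g_u(x)|^{q'})^{1/q'}\le vM^{1/q}=ev$. Hölder's inequality for each $R$, followed by Jensen's inequality in $R$, yields
$$|a_l|\le ev\sqrt n\,q^l.\tag{6}$$

*Step 4: the remainder.* Let $p(s)=\gamma(\Omega)^{-1}\sum_{l\le2m+1}a_lP_l(s/\sqrt d)$. Put $z=4qt/\sqrt d$, which is at most $1/2$ if $c_m$ is small. Put $L=\lceil\log_2(nMd^{2m+2})\rceil\le C_m\log d$.

For $|s|\le2t$, (5) and (6) bound the terms with $2m+2\le l\le L$ by
$$ev\sqrt n\sum_{l=2m+2}^{L}\Big(z^l+\big(2q\sqrt{2l/d}\big)^l\Big)\le C_mv\sqrt n\,z^{2m+2}.$$
Indeed, for large $d$ both sequences have consecutive ratios at most $1/2$. The terms with $l>L$ contribute at most
$$nvM\,\pi_L(s/\sqrt d)\le nvM2^{-L}\le vd^{-2m-2}\le vz^{2m+2}.$$
This proves the second part of (3).

*Step 5: proof of (4).* By (3) with $t=1$, we have $\int_{-1}^1|p|\le Cv+C_mv\delta(1)$. Expanding in Legendre polynomials shows that the absolute values of the coefficients of $p$ sum to at most $C^m\int_{-1}^1|p|$.

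The term of degree $2m+1$ cancels in $p(t)+2^{-2m-1}p(-2t)$. This expression is therefore at most $v(Ct)^{2m}+C_mvt^{2m}\delta(1)$. Since $t^{2m}\delta(1)\le\delta(t)$, another use of (3) gives (4). ∎

### 6.4 Proof of Theorem 1

The monomials of degree at most $2m$ determine the mean of $p(u^\top\xi)$ for every polynomial $p$ of that degree. This gives the upper bound.

For the lower bound, suppose that $W_r(\varphi)<v$ along a sequence of dimensions. Lemmas 1 and 3 give functions $F_d$ and polynomials $p_d$ such that
$$F_d(s)\ge\inf_{|\lambda-1|\le1/\log d}\varphi(\lambda s)\ge0 .$$
The assumption on $r$ gives $\delta(t)\to0$ for each fixed $t$. Hence $F_d-p_d\to0$ uniformly on compact sets.

By (3), the $p_d$ are bounded in $L^1[-1,1]$. A subsequence converges to a polynomial $p$ of degree at most $2m+1$. Lower semicontinuity gives $p\ge\varphi\ge0$ on $\mathbb R$, so the degree is at most $2m$. For every $t$,
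$$\mathbb E[p(Z)\mathbf 1\{|Z|\le t\}]=\lim_d\int_{-t}^tF_d\,d\sigma\le v.$$
Thus $\mathbb Ep(Z)\le v$. ∎

### 6.5 A consequence of the waist theorem

The Gaussian waist theorem [14, 19] states the following. Let $\Phi:\mathbb R^{n'}\to\mathbb R^n$ be continuous, with $n\le n'$. Then some fiber $\mathcal Z=\Phi^{-1}(y)$ satisfies, for standard Gaussian $U\in\mathbb R^{n'}$ and all $s>0$,
$$\Pr(\operatorname{dist}(U,\mathcal Z)\le s)\ge\Pr(\chi_n^2\le s^2).$$

**Lemma 4.** *Let $\dim V=n$ and $1\le t\le c\sqrt d$. Suppose that for each $u$ there is $f_u\in V$ with $f_u(x)\ge\mathbf 1\{|u^\top x|>t\}$ on $\Xi$ and $\|f_u\|_1\le v$. Then*
$$v\ge c\min\Big\{1,\frac{d^2}{(n+d)t^2}\Big\}.$$

*Proof.* Let $A$ be a large absolute constant, and put
$$N=\lceil A(n+d)/d\rceil,\qquad j=\min\{N,\lfloor d/(At^2)\rfloor\}.$$
Taking $c$ small ensures that $d$ is large and $j\ge1$.

*Step 1: continuous certificates.* Take a partition of unity on the sphere, subordinate to finitely many balls of radius $t/(2\sqrt d)$. Use it to average the functions attached to their centers. This gives a continuous map $u\mapsto\tilde f_u\in V$ with $\tilde f_u\ge0$ and $\|\tilde f_u\|_1\le v$. Moreover, $\tilde f_u(x)\ge1$ whenever $x\in\Xi$, $\|x\|\le2\sqrt d$ and $|u^\top x|>2t$.

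*Step 2: a large fiber.* For $U=(w_1,\dots,w_N)\in\mathbb R^{d\times N}$, define the continuous map
$$\Phi(U)=\sum_{i=1}^N\min\{1,\|w_i\|\}\,\tilde f_{w_i/\|w_i\|}\in V,$$
where a term with $w_i=0$ is zero. Let $\mathcal Z=\Phi^{-1}(G)$ be the fiber given by the waist theorem. It is nonempty, so $G\ge0$ and $\|G\|_1\le Nv$.

Let $U$ be standard Gaussian, and let $U+\Delta$ be a measurably chosen nearest point of $\mathcal Z$. The waist theorem and the standard bound on the norm of a Gaussian matrix show that
$$E=\{\|\Delta\|_F^2\le20n,\ \|U\|_{\rm op}^2\le8(d+N)\}$$
has probability at least $0.94$.

*Step 3: a point where many certificates are large.* Independently of $U$, choose a uniform $j$-subset $S$ of $\{1,\dots,N\}$, independent uniform signs $s_l$, and a uniform index $i\in S$. Put
$$x=\frac1{\sqrt j}\sum_{l\in S}s_lw_l=\frac{s_iw_i}{\sqrt j}+y .$$
Then $x\sim\gamma$. Conditionally on $U$ and $i$, the mean of $(\Delta_i^\top y)^2$ is
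$$\frac{j-1}{j(N-1)}\sum_{l\ne i}(\Delta_i^\top w_l)^2\le\frac{\|\Delta_i\|^2\|U\|_{\rm op}^2}N .$$
Using $j\le N$ and $j\le d/A$, we obtain
$$\mathbb E[\mathbf 1_E\|\Delta_i\|^2]\le\frac{20d}A,\qquad\mathbb E[\mathbf 1_E(\Delta_i^\top y)^2]\le\frac{320d^2}{Aj},\qquad\mathbb E(w_i^\top y)^2\le d\le\frac{d^2}{Aj}.$$

For large $A$ and $d$, Markov's inequality and concentration of Gaussian norms show that the following all hold with probability at least $1/2$:

- $x\in\Xi$, $\|x\|\le2\sqrt d$ and $G(x)\le20Nv$;
- $0.9\sqrt d\le\|w_i\|\le1.1\sqrt d$ and $\|\Delta_i\|\le0.1\sqrt d$;
- $|w_i^\top y|+|\Delta_i^\top y|\le0.2\,d/\sqrt j$.

On this event, $w_i'=w_i+\Delta_i$ satisfies $1\le\|w_i'\|\le1.2\sqrt d$ and
$$|w_i'^\top x|\ge(0.81-0.11-0.2)\,d/\sqrt j=0.5\,d/\sqrt j .$$
Hence $|w_i'^\top x|/\|w_i'\|\ge0.4\sqrt A\,t>2t$, and the $i$-th term of $\Phi(U+\Delta)(x)$ is at least 1.

Given $U$, $S$ and the signs, the index $i$ is uniform on $S$. So for some outcome the event holds for at least $j/2$ indices. All terms of $\Phi$ are nonnegative, and therefore
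$$j/2\le\Phi(U+\Delta)(x)=G(x)\le20Nv.$$
Substituting $j$ and $N$ proves the lemma. ∎

### 6.6 Proof of Theorem 2

*Part (i).* Lemmas 1 and 4 give the lower bound, because $d^2/(r+1+d)\ge\kappa/3$. Prior A and Chebyshev's inequality give the upper bound.

*Part (ii).* Let $v>T(r,t)$, and apply Lemmas 1 and 3. Then $F\ge0$. Also $F(2t)\ge1$, since $\|x\|>\sqrt d/2$ on $\Omega$. Inequality (4) at $2t$, with $n\le2r$, gives
$$1\le C_mv\big(t^{2m}+(t\log d)^{2m+2}/\Lambda\big).$$
This is the lower bound.

Since $\gamma\in\mathcal G_{\rm PI}$, Prior B gives $T(r,t)\le C_mt^{-2m}$, which suffices when $t^2<48\Lambda$. Otherwise $\Lambda\le d/2$, and Prior C gives the other bound. ∎

### 6.7 Proof of Theorem 3

We record two observations about (2). If $\mathbb E_{\hat{\mathbb P}}h\in\mathcal K$, then
$$\mathbb E_{\hat{\mathbb P}}\,l(\hat\theta,\xi)\le J(\hat\theta)\le J(0)\le\varphi(0).\tag{7}$$
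Next, suppose that $D$ is the indicator penalty of a ball containing $\mathbb P^*$, and let $\theta^*$ minimize the clean risk. For a valid scheme, $\mathbb E_{\mathbb P^*}l(\hat\theta,\xi)\le J(\hat\theta)\le J(\theta^*)$. So the excess risk is at most
$$\sup_{\mathbb P\text{ feasible}}\mathbb E_{\mathbb P}\,l(\theta^*,\xi)-\mathbb E_{\mathbb P^*}l(\theta^*,\xi).\tag{8}$$

**Lower bound.** Take $\varphi(s)=(1-s)_+$ and any valid scheme. Reducing $\varepsilon$ only weakens the adversary, so we may assume $\varepsilon\le1/256$.

The map $x\mapsto h(x/\sqrt{2\varepsilon})$ is $\gamma$-integrable, because $(1-\varepsilon)\delta_0+\varepsilon\mathcal N(0,I/(2\varepsilon))\in\mathcal G_2$. Append to it the functions $x_1,\dots,x_d$ and $\|x\|$. There is a law $\nu$ that agrees with $\gamma$ on all these moments and satisfies
$$A:=\max_u\mathbb E_\nu|u^\top x|\ge\max\{c\sqrt\kappa,1/2\}.$$
If $\kappa$ exceeds a large constant, this follows from Lemmas 1 and 4, with $t$ a small multiple of $\sqrt\kappa$. Otherwise take $\nu=\gamma$.

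Let $u$ attain the maximum. The vector $\mathbb E_\nu[\operatorname{sign}(u^\top x)x]$ has norm at most $A$ and inner product $A$ with $u$. It therefore equals $Au$. Since $\nu$ has mean zero,
$$\mathbb E_\nu(-\theta^\top x)_+=\tfrac12\mathbb E_\nu|\theta^\top x|\ge\tfrac12A|\theta^\top u|\qquad\text{for all }\theta.$$

Put $a=\min\{1/2,\sqrt\varepsilon A/12\}$ and $\mathbb P^*=\delta_{au}$. Let $\mathbb B$ be the law of $x/\sqrt{2\varepsilon}$ under $\nu$. Then $\hat{\mathbb P}$ has the same $h$-moments as
$$(1-\varepsilon)\delta_{au}+\varepsilon\mathcal N(0,I/(2\varepsilon))\in\mathcal G_2 .$$
By (7),
$$1\ge\mathbb E_{\hat{\mathbb P}}\,l(\hat\theta,\xi)\ge1-\varepsilon-a|\hat\theta^\top u|+\tfrac13\sqrt\varepsilon A|\hat\theta^\top u| .$$
Thus $|\hat\theta^\top u|\le4\sqrt\varepsilon/A\le1/2$. The clean risk is $1-a\theta^\top u$, so the excess risk is at least $a/2$.

**Upper bound.** The excess risk never exceeds 2. Use Prior A with $\mathcal K=\{\mathbb E_{\mathbb P}h:\mathbb P\in\mathcal G_2\}$. The ball contains $\mathbb P^*$, because $D_{KL}(\mathbb P^*\|\hat{\mathbb P})\le-\log(1-\varepsilon)\le2\varepsilon$.

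For a feasible $\mathbb P$, choose $\bar{\mathbb P}$ with $\mathsf W_1(\mathbb P,\bar{\mathbb P})+D_{KL}(\bar{\mathbb P}\|\hat{\mathbb P})\le3\varepsilon$. Let $g=l(\theta^*,\cdot)-\varphi(0)$, and let $g_t$ be $g$ clipped to $[-t,t]$. Then
$$\mathbb E_{\mathbb P}g\le\mathbb E_{\bar{\mathbb P}}g_t+3\varepsilon+4\kappa/t,$$
$$\mathbb E_{\bar{\mathbb P}}g_t\le3\varepsilon t+t\log\mathbb E_{\hat{\mathbb P}}e^{g_t/t}\le3\varepsilon t+\mathbb E_{\hat{\mathbb P}}g_t+(1+\varepsilon t^2)/t,$$
$$\mathbb E_{\hat{\mathbb P}}g_t\le\mathbb E_{\mathbb P^*}g+1/t+2\varepsilon t .$$
The first line uses Lemma 2. The second uses the Donsker–Varadhan inequality and $e^y\le1+y+y^2$ for $|y|\le1$. Taking $t=\sqrt{\kappa/\varepsilon}$ bounds (8) by $15\sqrt{\varepsilon\kappa}$. ∎

### 6.8 Proof of Theorem 4

**Lower bound.** Take $\varphi(y)=(s_0-y)_+$, with $s_0>0$ so large that $3\,\mathbb E(Z-s_0)_+\le\varepsilon/16$. Fix a valid scheme. Enlarge $V$ by the coordinate functions, so that $n=\dim V\le2r$. Let
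$$t=\min\big\{c\,\varepsilon^{-1/(2m)},\ c_m(\Lambda/\varepsilon)^{1/(2m+2)}/\log d\big\},$$
with small constants. Since $\Lambda/\varepsilon\le d^{m+1}$, we have $t\le c_m\sqrt d/\log d$.

*Claim.* There are a unit vector $u$, a function $a$ with $|a|\le1/2$, and a nonnegative measure $B$ on $\Xi$ of mass at most $\varepsilon$, such that
$$\int f\,dB=\int af\,d\gamma\quad\text{for all }f\in V,\qquad\int u^\top x\,dB\ge\frac\varepsilon8\max\{t,1\}.\tag{9}$$

If $t<1$, take $u=e_1$, $a=\varepsilon\mathbf 1\{x_1>0\}$ and $B=a\gamma$.

Suppose that $t\ge1$ and that the claim fails. Let $\psi$ be a basis of $V$. For fixed $u$, define
$$S(y)=\sup\Big\{\int\frac{u^\top x}t\,dB:\ \int\psi\,dB-\int a\psi\,d\gamma=y\Big\},$$
where $|a|\le1/2$ and $B\ge0$ is finitely supported with mass at most $\varepsilon$. This function is concave on the convex set of attainable $y$, and $S(0)\le\varepsilon/8$. The origin is interior to that set, since otherwise a nonzero $f\in V$ would have $\int af\,d\gamma=0$ for all $a$.

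The fact in Appendix 6.1 gives $f_u\in V$ such that, for all admissible $a$ and $B$,
$$\int\frac{u^\top x}t\,dB\le\frac\varepsilon8+\int f_u\,dB-\int af_u\,d\gamma .$$
Take first $B=0$ with $a=\frac12\operatorname{sign}f_u$, and then $B=\varepsilon\delta_x$ with $a=0$. We get
$$\|f_u\|_1\le\varepsilon/4,\qquad f_u(x)\ge u^\top x/t-1/8\quad\text{on }\Xi .$$
As in Lemma 1, we can choose such $f_u$ to be Borel in $u$.

Now apply Lemma 3. We have $F(s)\ge\lambda s/t-1/8$, where $\lambda=\mathbb E[\|x\|/\sqrt d\mid\Omega]\ge1-\eta$. For large $d$,
$$F(t)+2^{-2m-1}F(-2t)\ge\lambda(1-4^{-m})-\tfrac9{64}\ge\tfrac12 .$$
By (4), the left side is at most
$$\varepsilon(Ct)^{2m}+C_m\varepsilon(t\log d)^{2m+2}/\Lambda,$$
which is less than $1/2$ by the choice of $t$. This contradiction proves the claim.

*The hard instance.* Let $\varepsilon'\le\varepsilon$ be the mass of $B$. Since $1\in V$, both
$$\mathbb P^*=\frac{(1-a)\gamma}{1-\varepsilon'}\qquad\text{and}\qquad\hat{\mathbb P}=(1-a)\gamma+B$$
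are probability measures. Also $\hat{\mathbb P}\ge(1-\varepsilon)\mathbb P^*$, so $\hat{\mathbb P}$ is an admissible contamination of $\mathbb P^*$.

The density $w=d\mathbb P^*/d\gamma$ satisfies $w\le3$ and $\sup w/\inf w\le3$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}_{\mathbb P^*}g\le(\sup w)\operatorname{Var}_\gamma g\le3\,\mathbb E_{\mathbb P^*}\|\nabla g\|^2 .$$
Hence $\mathbb P^*\in\mathcal G_{\rm PI}$.

By (9), $\mathbb E_{\hat{\mathbb P}}h=\mathbb E_\gamma h\in\mathcal K$ and $\mathbb E_{\hat{\mathbb P}}\xi=0$. Since $\hat{\mathbb P}\ge\gamma/2$, every $\theta\ne0$ satisfies
$$\mathbb E_{\hat{\mathbb P}}\,l(\theta,\xi)=s_0+\mathbb E_{\hat{\mathbb P}}(\theta^\top\xi-s_0)_+>s_0 .$$
So (7) forces $\hat\theta=0$, whose clean risk is $s_0$. On the other hand,
$$\mathbb E_{\mathbb P^*}l(-u,\xi)\le s_0+\mathbb E_{\mathbb P^*}u^\top\xi+\frac\varepsilon{16}\le s_0-\frac\varepsilon{16}\max\{t,1\}.$$
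This proves the lower bound.

**Upper bound.** Take $\mathcal K=\{\mathbb E_{\mathbb P}h:\mathbb P\in\mathcal G_{\rm PI}\}$ and the total variation ball of radius $\varepsilon$ around $\hat{\mathbb P}$. The ball contains $\mathbb P^*$, and every feasible $\mathbb P$ is within $2\varepsilon$ of $\mathbb P^*$.

Write $\theta^*$ as a multiple of a unit vector $u$. Clipping $u^\top\xi$ to $[-t,t]$ bounds (8) by
$$4\varepsilon t+2\sup_{\mathbb P\text{ feasible}}\mathbb E_{\mathbb P}(|u^\top\xi|-t)_+ .$$

For Prior B, take $t=Cm\,\varepsilon^{-1/(2m)}$. By Lemma 2, the supremum is at most $(Cm)^{2m}/t^{2m-1}=\varepsilon t$. This gives the first term of the upper bound. It also gives the second when $\Lambda\ge\varepsilon^{-1/m}/2$.

If $\Lambda<\varepsilon^{-1/m}/2$, then $\Lambda\le d/2$, and we use Prior C with $t=7(\Lambda/\varepsilon)^{1/(2m+2)}$. Since $\Lambda/\varepsilon\ge\Lambda^{m+1}$, we have $t^2\ge49\Lambda$. Integrating the tail bound of Lemma 2 shows that the supremum is at most $C_m\Lambda t^{-2m-1}\le C_m\varepsilon t$. This gives the second term. ∎
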